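# ON THE CONVEX PIECES OF VECTOR GENERALIZED SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study vector generalized semi-infinite programs in $\mathbb R^n$ whose constraint function is jointly concave and whose index set in $\mathbb R^m$ is described by $|L|$ jointly convex functions. We show that the feasible set is always a finite union of convex sets. For fixed $m$ and $n\ge4$ the worst-case number of pieces is $\exp(\Theta(|L|^m\log|L|))$, and the upper bound is independent of $n$. The underlying fact is that finite unions of arbitrary convex sets are closed under universal quantification. For convex objectives we derive optimality conditions without constraint qualifications. If, moreover, the data are smooth and the index map is compact-valued and upper semicontinuous, then for fixed $n,m$ the number of local Pareto fronts is $O(|L|^{nm})$, which is sharp for $m\ge2$.

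**KEYWORDS:** vector optimization, generalized semi-infinite programming, unions of convex sets, quantifier elimination, properly efficient point.

**MSC:** 90C29, 90C34, 90C46, 52A35.

## 1. INTRODUCTION

The subject of this paper is the convexity hidden in the problem

$$VGSIP:\quad \text{"min"}\ f(x)=(f_1(x),\dots,f_p(x))\ \text{ s.t. } x\in M,$$

where

$$M=\{x\in\mathbb R^n\mid G(x,y)\ge0,\ y\in Y(x)\},\qquad Y(x)=\{y\in\mathbb R^m\mid v_l(x,y)\ge0,\ l\in L\}.$$

All functions are real-valued, $L$ is finite and $m,n\ge1$. Each result names those of the following assumptions which it needs.

- **(A1)** $G$ is concave and all $v_l$ are convex with respect to $(x,y)$.
- **(A2)** $G$ and all $v_l$ are continuously differentiable, and $Y$ is upper semicontinuous with compact values.
- **(A3)** All $f_i$ are convex and continuously differentiable.

Gradients are row vectors, $z<w$ is meant componentwise, and $B(\bar x,\varepsilon)$ is the open Euclidean ball.

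**Definition 1.1.** (a) A point $\bar x\in M$ is *weakly efficient* if no $x\in M$ satisfies $f(x)<f(\bar x)$. It is *locally weakly efficient* if no $x\in M$ near $\bar x$ does.

(b) A point $\bar x\in M$ is *properly efficient* [4] if there is $K>0$ such that, whenever $x\in M$ and $f_i(x)<f_i(\bar x)$, some $j$ satisfies $f_i(\bar x)-f_i(x)\le K(f_j(x)-f_j(\bar x))$.

(c) The *convexity number* $\kappa(S)$ of a set $S$ is the least number of convex sets whose union is $S$.

(d) The *number of local Pareto fronts* is the supremum of the lengths $\ell$ of chains $f(x^1)<\dots<f(x^\ell)$ with all $x^j$ locally weakly efficient. For $p=1$ this is the number of locally minimal values.

The sufficient optimality conditions of Guerra-Vázquez, Hernández-Rebollar and Rückmann [5, Theorems 3.2 and 3.4] use (A1)–(A3), a lower level constraint qualification, and the inclusion

$$Y(\rho x^1+(1-\rho)x^2)\subset\rho Y(x^1)+(1-\rho)Y(x^2),\qquad x^1,x^2\in\mathbb R^n,\ \rho\in[0,1].\tag{1.1}$$

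This inclusion, due to Still [12], is what makes $M$ convex. We ask: *how much convexity of $M$ survives if (1.1) is dropped?*

For $C_1,\dots,C_N\subset\mathbb R^n\times\mathbb R^m$ write $C_l(x)=\{y\mid(x,y)\in C_l\}$ and

$$\operatorname{Cov}(C_1,\dots,C_N)=\{x\in\mathbb R^n\mid C_1(x)\cup\dots\cup C_N(x)=\mathbb R^m\}.$$

If $L=\{1,\dots,N-1\}$, then

$$M=\operatorname{Cov}(C_1,\dots,C_N)\quad\text{with}\quad C_l=\{v_l<0\},\ l\in L,\quad C_N=\{G\ge0\}.\tag{1.2}$$

Under (A1) these sets are convex. Our main results are the following.

- For arbitrary convex $C_l$, the set $\operatorname{Cov}(C_1,\dots,C_N)$ is a union of at most $(eA)^{A^m}$ convex sets, where $A=N+m+1$ (Theorem 3.1).
- For fixed $m$ and $n\ge4$, the order $N^m\log N$ of the exponent is attained by problems satisfying (A1) and (A2) (Theorem 3.2).
- If universal and existential quantifiers alternate, the number of pieces stays finite but can grow like a tower (Theorem 3.3).
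- Under (A1) and (A3), weak, local weak and proper efficiency have characterizations without constraint qualifications (Theorem 3.4).
- Under (A1)–(A3) and for fixed $n,m$, the number of local Pareto fronts is $O(|L|^{nm})$. This is sharp for $m\ge2$ (Theorem 3.5).

The closest earlier result on $M$ known to us is by Rückmann and Stein [11]. They write $M$ as a finite union of level sets of the lower level Lagrangian when the data are affine in $y$ and separable in $x$ and $y$. Under (A1) the lower level problem is nonconvex, and Lagrangian duality is not available. For a fixed $x$, complements of finite unions of convex sets were studied by Hillestad and Jacobsen [6] and recently by Keller and Perles [7]. A convex subproblem for each Delaunay type is classical for lattice coverings by balls [1].

Our proofs use three ideas from elsewhere. De Silva and Ghrist [3] certify a covering by a relative cycle. Our ordered simplices are a linear version of the exit-path simplices of stratified topology [8, Appendix A]. Our lower bound adapts the induction over facets from Bukh and Jeffs [2], who showed that $N$ convex sets in $\mathbb R^m$ have $\exp(\Theta(N^m\log N))$ different nerves.

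For coverings of a polytope by *open* sets, that count and the nerve theorem would give an upper bound of the same order as ours. However, (1.2) mixes open and closed sets, and then the nerve does not detect coverings. The pair $(-\infty,0]$, $(0,\infty)$ covers $\mathbb R$ and the pair $(-\infty,0)$, $(0,\infty)$ does not, although their nerves agree, as do those of their closures. Moreover, different nerves need not require different convex pieces. We have not found the closure property of Theorem 3.1 in the literature.

Section 2 develops a covering criterion and constructs extremal coverings. Section 3 contains the main results, and Section 4 gives some conclusions.

## 2. NOTATIONS AND LEMMAS

By conv, cl and ri we denote convex hull, closure and relative interior. An *open simplex* is the relative interior of a simplex. The *contingent cone* $\Gamma^*(\bar x,M)$ consists of the limits of sequences $d^\nu$ with $\bar x+t^\nu d^\nu\in M$ for some $t^\nu\downarrow0$.

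A set is *semilinear* if it is a finite union of solution sets of finite systems of strict or non-strict affine inequalities. Linear images of semilinear sets are semilinear. Finitely many semilinear subsets of a cube are unions of open simplices of a common triangulation: cut the cube by all defining hyperplanes and subdivide barycentrically.

**Lemma 2.1.** If a cube $Q\subset\mathbb R^m$ is covered by convex sets $S_1,\dots,S_N$, then $Q$ has a triangulation each of whose open simplices lies in some $S_l$.

**Proof.** It suffices to cover $Q$ by finitely many semilinear sets, each contained in some $S_l$. We use induction on $m$, the case $m=0$ being trivial. Let $Q=Q'\times[0,1]$.

For $u\in Q'$ the sets $\{t\in[0,1]\mid(u,t)\in S_l\}$ are intervals covering $[0,1]$. List their endpoints as $0=t_0<\dots<t_k=1$, where $k\le2N+1$. There are indices $a_j,b_j$ such that

$$(u,t_j)\in S_{a_j}\quad(0\le j\le k),\qquad (u,(1-\rho)t_{j-1}+\rho t_j)\in S_{b_j}\quad(1\le j\le k,\ 0<\rho<1).\tag{2.1}$$

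For each of the finitely many patterns $\pi=(k,a,b)$, let $E_\pi$ be the set of all $(u,t)$ with $u\in Q'$, $0=t_0<\dots<t_k=1$ and (2.1). These sets are bounded and convex, and their projections cover $Q'$. By induction, $Q'$ has a triangulation in which each open simplex $\tau$ lies in the projection of some $E_\pi$.

Fix such $\tau$ and $\pi$, and put $E=\{(u,t)\in E_\pi\mid u\in\tau\}$. The compact set $\operatorname{cl}E$ projects onto $\operatorname{cl}\tau$. Let $\Pi$ be the convex hull of one point of $\operatorname{ri}E$ and of one point of $\operatorname{cl}E$ above each vertex of $\tau$. By [10, Theorems 6.1 and 6.6], $\operatorname{ri}\Pi$ is contained in $E$ and projects onto $\tau$. Hence the semilinear sets

$$\{(u,t_j)\mid(u,t)\in\operatorname{ri}\Pi\}\subset S_{a_j},\qquad\{(u,r)\mid(u,t)\in\operatorname{ri}\Pi,\ t_{j-1}<r<t_j\}\subset S_{b_j}$$

cover $\tau\times[0,1]$. △

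Next we introduce a substitute for the nerve. Let $T_k=\{(t_0,\dots,t_k)\mid t_j\ge0,\ \sum t_j=1\}$ and $\operatorname{top}(t)=\max\{j\mid t_j>0\}$. Consider a finite family of convex sets $S_a\subset\mathbb R^m$, whose indices we call *letters*. A word $w=a_0\dots a_k$, with repetitions allowed, is *realizable* if there are *witnesses* $y^0,\dots,y^k\in\mathbb R^m$ with

$$\sum_jt_jy^j\in S_{a_{\operatorname{top}(t)}}\quad\text{for all }t\in T_k.\tag{2.2}$$

Deleting letters preserves realizability. If $S_{a_0},\dots,S_{a_k}$ have a common point, then $w$ is realizable. For open sets the converse also holds: with $z^0=y^0$ and $z^j=(1-\varepsilon_j)z^{j-1}+\varepsilon_jy^j$ for sufficiently small $\varepsilon_j>0$, we get $z^j\in S_{a_0}\cap\dots\cap S_{a_j}$ by induction.

The witnesses of different words are unrelated. The next lemma glues them together nevertheless.

**Lemma 2.2.** To the realizable words $w=a_0\dots a_k$ one can assign continuous maps $\Phi_w:T_k\to S_{a_0}\cup\dots\cup S_{a_k}$ such that the restriction of $\Phi_w$ to the facet $t_j=0$ is the map assigned to $w$ with $a_j$ deleted.

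**Proof.** Fix witnesses $y^0_w,\dots,y^k_w$ for each realizable word. For $J=\{j_0<\dots<j_q\}\subset\{0,\dots,k\}$ put $w_J=a_{j_0}\dots a_{j_q}$ and

$$\phi_{w,J}(r)=\sum_{i=0}^qr_{j_i}\,y^i_{w_J}.$$

If $r\in T_k$ is supported in $J$, then $\phi_{w,J}(r)\in S_{a_{\operatorname{top}(r)}}$ by (2.2).

For $t\in T_k$ let $\mu=\max_jt_j$ and $J(t,\sigma)=\{j\mid t_j>\sigma\mu\}$. Let $r(t)\in T_k$ be proportional to the vector with entries $\max\{t_j-\mu/2,0\}$. Define

$$\Phi_w(t)=2\int_0^{1/2}\phi_{w,J(t,\sigma)}(r(t))\,d\sigma.$$

The support of $r(t)$ lies in $J(t,\sigma)$ for all $\sigma<1/2$. Thus $\Phi_w(t)$ is a convex combination of finitely many points of the single set $S_{a_{\operatorname{top}(r(t))}}$, and it belongs to this set.

The map $r$ is continuous, and $J(\cdot,\sigma)$ is constant near a given $t$ for all but finitely many $\sigma$. So $\Phi_w$ is continuous by dominated convergence. If $t_j=0$, then $j$ belongs to no $J(t,\sigma)$, and the formula reduces to that of the shorter word. △

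Let $u_1,\dots,u_m$ be the standard basis of $\mathbb R^m$ and $u_0=-u_1-\dots-u_m$. For $R>0$ put

$$H_i(R)=\{y\mid u_i^\top y>R\},\quad i=0,\dots,m,\qquad\Delta_R=\mathbb R^m\setminus\bigcup_iH_i(R).$$

Then $\Delta_R=R\Delta_1$ is a simplex with the origin in its interior, and any $m$ of the half-spaces have a common point. We use the $A=N+m+1$ letters $1,\dots,N,h_0,\dots,h_m$, where $h_i$ stands for $H_i(R)$. An *outer word* contains only letters $h_i$.

All chains have coefficients in $\mathbb Z_2$. The words of length $k+1$ form a basis of the $k$-chains, and $\partial w$ is the sum of the words obtained by deleting one letter. A set of words is identified with its sum.

We need the *acyclic carrier theorem* [9, §13]. Suppose that each basis element $w$ of a free augmented chain complex is assigned an acyclic subset $U_w$ of a space, with $U_{w'}\subset U_w$ whenever $w'$ occurs in $\partial w$. Then there is an augmentation-preserving chain map which sends each $w$ to a singular chain in $U_w$, and any two such maps are chain homotopic.

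For an outer word $w$ of length at most $m$, let $U_w$ be the union of its half-spaces. This set is star-shaped, so we obtain a chain map $\Theta$ into the singular chains of $\mathbb R^m\setminus\Delta_R$. For a reduced $(m-1)$-cycle $c$ of outer words put

$$\deg c=[\Theta c]\in\widetilde H_{m-1}(\mathbb R^m\setminus\Delta_R;\mathbb Z_2)=\mathbb Z_2.$$

This value depends neither on $\Theta$ nor, by dilation, on $R$.

A *certificate* is a set $Z$ of at most $A^m$ words of length $m+1$ such that $\partial Z$ consists of outer words and $\deg\partial Z=1$. The family $\mathcal Z$ of certificates depends only on $N$ and $m$, and

$$|\mathcal Z|\le\sum_{i\le A^m}\binom{A^{m+1}}{i}\le(eA)^{A^m}.\tag{2.3}$$

**Lemma 2.3.** Convex sets $S_1,\dots,S_N\subset\mathbb R^m$ cover $\Delta_R$ if and only if all words of some certificate are realizable for the family $S_1,\dots,S_N,H_0(R),\dots,H_m(R)$.

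**Proof.** Let all words of $Z\in\mathcal Z$ be realizable. By Lemma 2.2, $w\mapsto\Phi_w$ is a chain map on the realizable words. All outer words of length at most $m$ are realizable, and on them $\Phi$ is a possible choice of $\Theta$. So $\Phi(\partial Z)$ is nonzero in $\widetilde H_{m-1}(\mathbb R^m\setminus\Delta_R;\mathbb Z_2)$.

Suppose that $y^*\in\Delta_R$ lies in no $S_l$. Then $\Phi(Z)$ avoids $y^*$, and $\Phi(\partial Z)=\partial\Phi(Z)$ is a boundary in $\mathbb R^m\setminus\{y^*\}$. This is impossible, because the inclusion of $\mathbb R^m\setminus\Delta_R$ into $\mathbb R^m\setminus\{y^*\}$ is a homotopy equivalence.

Conversely, let $\Delta_R$ be covered, and let $Q$ be a cube containing $\Delta_R$ in its interior. Apply Lemma 2.1 to the sets $S_l\cap\Delta_R$ and $H_i(R)$. Label each open simplex $\tau$ with the letter $a(\tau)$ of a set containing it. The simplices in $\partial Q$ receive letters $h_i$.

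A simplex $\xi$ of the barycentric subdivision is a flag $\tau_0<\dots<\tau_k$ of faces. Put $\omega(\xi)=a(\tau_0)\dots a(\tau_k)$. If $y^j$ is the barycentre of $\tau_j$, then $\sum t_jy^j\in\tau_{\operatorname{top}(t)}$. Hence $\omega(\xi)$ is realizable. Clearly, $\omega$ is a chain map.

Let $Z_0$ be the sum of $\omega(\xi)$ over all $m$-simplices $\xi$. Then $\partial Z_0=\omega(c)$, where $c$ is the fundamental cycle of $\partial Q$, so $\partial Z_0$ consists of outer words. Each simplex $\xi\subset\partial Q$ is contained in $U_{\omega(\xi)}$. Therefore, on $\partial Q$, the inclusion and $\Theta\circ\omega$ have the same acyclic carrier. It follows that $\deg\partial Z_0=[c]=1$.

Finally, choose a minimal $Z\subset Z_0$ with $\partial Z=\partial Z_0$. The boundaries of its words are linearly independent, since otherwise a subset with zero boundary could be removed. They lie in a space of dimension $A^m$. Thus $|Z|\le A^m$, and $Z$ is a certificate. △

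We turn to the extremal construction. Consider $q$ coverings $(S_1^a,\dots,S_N^a)$, $a=1,\dots,q$, of a box $Q$ by nonempty compact convex subsets of $Q$. We call them *discordant* if for all $a\ne b$ the sets $\frac12(S_l^a+S_l^b)$, $l=1,\dots,N$, do not cover $Q$. By affine invariance, the choice of the box is irrelevant.

**Lemma 2.4.** For $m\ge1$ and $s\ge2$, an $m$-dimensional box has $(s!)^{s^{m-1}}$ discordant coverings by $(2m-1)s$ sets.

**Proof.** We identify a permutation $\pi$ with the vector $(\pi(1),\dots,\pi(s))$ and use two facts:

- The intervals $[z_l-1,z_l]$, $l=1,\dots,s$, cover $[0,s]$ if and only if $z$ is a permutation. Indeed, by comparing lengths, they must tile $[0,s]$.
- No permutation is a convex combination of other ones, since all have the same norm.

For $m=1$, the coverings $S_l^\pi=[\pi(l)-1,\pi(l)]$ are therefore discordant.

Now suppose that $[0,1]^m$ has $q$ discordant coverings by $N$ sets. It suffices to construct $q^s$ discordant coverings by $N+2s$ sets in dimension $m+1$. For $i=1,\dots,s$ put

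$$g_i(y)=y_1^2-(y_1-2i)^2,\qquad Q_i=\{(y,g_i(y))\mid y\in[2i-\tfrac12,2i+\tfrac12]\times[0,1]^{m-1}\},$$

and let $g=\max_ig_i$. The affine function $t-g_i(y)$ vanishes on $Q_i$ and is positive on $Q_j$ for $j\ne i$. All $Q_i$ lie in the box

$$Q'=[\tfrac32,2s+\tfrac12]\times[0,1]^{m-1}\times[0,(2s+1)^2].$$

Choose affine bijections $\iota_i:[0,1]^m\to Q_i$. For $\mathbf a\in\{1,\dots,q\}^s$ put $\widehat S_l^{\mathbf a}=\operatorname{conv}\bigcup_i\iota_i(S_l^{a_i})$. By the sign property of $t-g_i(y)$,

$$Q_i\cap\tfrac12(\widehat S_l^{\mathbf a}+\widehat S_l^{\mathbf b})=\iota_i\big(\tfrac12(S_l^{a_i}+S_l^{b_i})\big).$$

So for $\mathbf a\ne\mathbf b$ there is a point $z^{\mathbf{ab}}\in\bigcup_iQ_i$ outside all the compact sets $\frac12(\widehat S_l^{\mathbf a}+\widehat S_l^{\mathbf b})$. This remains true when each $\widehat S_l^{\mathbf a}$ is replaced by its closed $\varepsilon$-neighbourhood in $Q'$, for a small $\varepsilon>0$. For each $\mathbf a$, the enlarged sets cover the $\varepsilon$-neighbourhood of $\bigcup_iQ_i$ in $Q'$.

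Add to each of these families the intersections with $Q'$ of the $2s$ convex sets

$$\{t\ge g(y)+\delta\},\qquad\{t\le g_i(y)-\delta\}\ \ (1\le i\le s),\qquad\{|y_1-2i-1|\le\tfrac12-\delta\}\ \ (1\le i<s).$$

They are disjoint from $\bigcup_iQ_i$ and nonempty for small $\delta>0$. The points of $Q'$ which they leave uncovered are within distance $O(\delta)$ of $\bigcup_iQ_i$. Thus, for small $\delta$, each family covers $Q'$. The added sets do not depend on $\mathbf a$ and equal their own averages, so $z^{\mathbf{ab}}$ remains uncovered. △

## 3. CONVEX PIECES OF THE FEASIBLE SET AND OPTIMALITY CONDITIONS

We first determine the number of convex pieces (Theorems 3.1–3.3) and then turn to the solutions of VGSIP (Theorems 3.4 and 3.5).

**Theorem 3.1.** Let $C_1,\dots,C_N\subset\mathbb R^n\times\mathbb R^m$ be arbitrary convex sets and $A=N+m+1$. There are convex sets $D_w\subset\mathbb R^n$, indexed by the words of length $m+1$, such that

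$$\operatorname{Cov}(C_1,\dots,C_N)=\bigcup_{Z\in\mathcal Z}\ \bigcap_{w\in Z}D_w.$$

Hence this set is a union of at most $(eA)^{A^m}$ convex sets. In particular, (A1) implies $\kappa(M)\le(eA)^{A^m}$ with $A=|L|+m+2$.

**Proof.** Let $E_w$ be the set of all $(x,R)$, $R>0$, such that $w$ is realizable for $C_1(x),\dots,C_N(x),H_0(R),\dots,H_m(R)$. For each fixed $t$, condition (2.2) defines a convex set in the variables $(x,R,y^0,\dots,y^m)$. So $E_w$ is a projection of an intersection of convex sets, and it is convex.

Put $D_w(R)=\{x\mid(x,R)\in E_w\}$. By Lemma 2.3,

$$\Big\{x\ \Big|\ \Delta_R\subset\bigcup_lC_l(x)\Big\}=\bigcup_{Z\in\mathcal Z}\ \bigcap_{w\in Z}D_w(R).\tag{3.1}$$

Let $D_w$ be the convex set of those $x$ which belong to $D_w(R)$ for all sufficiently large $R$. If $x\in\bigcap_{w\in Z}D_w$, then the sets $C_l(x)$ cover all large $\Delta_R$, and hence $\mathbb R^m$.

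Conversely, let them cover $\mathbb R^m$. For each integer $R\ge1$, (3.1) provides a certificate, and one certificate $Z$ occurs infinitely often. For $w\in Z$ the set $\{R\mid(x,R)\in E_w\}$ is then an unbounded interval, so $x\in D_w$. The bounds follow from (2.3) and (1.2). △

**Example 3.1.** Given convex sets $S_1,\dots,S_k$ and a polyhedron $Q$ in $\mathbb R^m$, consider all $x=(x^1,\dots,x^k)$ such that the translates $x^l+S_l$ cover $Q$. Take $C_l=\{(x,y)\mid y-x^l\in S_l\}$ and add the open half-spaces complementary to the inequalities of $Q$. Theorem 3.1 shows that the covering configurations form a finite union of convex sets. The bound on their number does not depend on the shapes of the $S_l$. △

**Theorem 3.2.** For $m\ge1$, $s\ge2$ and $n\ge4$ there is a VGSIP satisfying (A1) and (A2) with

$$|L|=(2m-1)(s+1)\qquad\text{and}\qquad\kappa(M)\ge(s!)^{s^{m-1}}.$$

Consequently, for fixed $m$ and $n\ge4$, the largest value $\kappa_{\max}$ of $\kappa(M)$ under (A1) and (A2) satisfies

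$$(2m-1)^{-m}-o(1)\le\frac{\log\kappa_{\max}}{|L|^m\log|L|}\le1+o(1)\qquad\text{as }|L|\to\infty.$$

**Proof.** By adding dummy variables, we may assume $n=4$. Take the $q=(s!)^{s^{m-1}}$ discordant coverings of $Q=[0,1]^m$ by $N=(2m-1)s$ sets from Lemma 2.4. Put $x^a=(a,a^2,a^3,a^4)$ and

$$\Pi_l=\operatorname{conv}\bigcup_{a=1}^q\big(\{x^a\}\times S_l^a\big),\qquad l=1,\dots,N.$$

For $a\ne b$, the polynomial $(r-a)^2(r-b)^2$ yields an affine function on $\mathbb R^4$ which vanishes at $x^a,x^b$ and is positive at all other $x^c$. Hence the fibre of $\Pi_l$ over $x^{ab}=\frac12(x^a+x^b)$ is $\frac12(S_l^a+S_l^b)$. Choose $y^{ab}\in Q$ outside all these fibres. Let $\varepsilon>0$ be smaller than all distances between the points $(x^{ab},y^{ab})$ and the compact sets $\Pi_l$. Define

$$v_l=\operatorname{dist}(\cdot,\Pi_l)^2-\varepsilon^2\quad(l<N),\qquad G=\varepsilon^2-\operatorname{dist}(\cdot,\Pi_N)^2,$$

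and add the $2m$ index constraints $y_i\ge0$, $1-y_i\ge0$.

The squared distance to a closed convex set is convex and continuously differentiable. The map $Y$ has a closed graph and values in $Q$. So (A1) and (A2) hold.

We have $Y(x^a)\subset S_N^a$, and therefore $x^a\in M$. On the other hand, $y^{ab}\in Y(x^{ab})$ and $G(x^{ab},y^{ab})<0$, so $x^{ab}\notin M$. Thus a convex subset of $M$ contains at most one of the points $x^a$, which gives $\kappa(M)\ge q$.

For other values of $|L|$, add constraints $v_l\equiv1$. The asymptotic statement now follows from Stirling's formula and Theorem 3.1. △

By Theorem 3.1, a block of $m$ universal quantifiers costs a single exponential. The situation changes when further decisions are taken between them, as in multi-stage problems.

**Theorem 3.3.** (i) Every set defined from finitely many convex sets by finitely many operations "and", "or", $\exists$, $\forall$ over real variables is a finite union of convex sets.

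(ii) Let $N_0=N\ge3$ and $N_{j+1}=N_j!$. For $r\ge1$, every union of $N_r$ compact convex subsets of $\mathbb R^n$, in particular every set of $N_r$ points, has the form

$$\{x\mid\exists z^1\ \forall y_1\in[0,1]\ \cdots\ \exists z^r\ \forall y_r\in[0,1]:\ (x,z^1,y_1,\dots,z^r,y_r)\in C_1\cup\dots\cup C_N\}$$

with vector variables $z^j$ and compact convex sets $C_l$.

**Proof.** (i) Finite unions of convex sets are preserved by finite unions, finite intersections and projections. The quantifier $\forall$ is handled by Theorem 3.1.

(ii) It suffices to treat $r=1$ and to iterate. Index the given sets $S_\pi$ by the permutations of $1,\dots,N$, and put

$$C_l=\operatorname{conv}\bigcup_\pi\Big(S_\pi\times\{\pi\}\times\Big[\tfrac{\pi(l)-1}N,\tfrac{\pi(l)}N\Big]\Big).$$

If $x\in S_\pi$, then the fibres over $(x,\pi)$ cover $[0,1]$. Conversely, $(x,z,y)\in C_l$ implies $Ny\in[z_l-1,z_l]$. Suppose that the fibres over $(x,z)$ cover $[0,1]$. The two facts in the proof of Lemma 2.4 show first that $z$ is a permutation and then that $x\in S_z$. △

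We now return to VGSIP. Once Theorem 3.1 is known, the classical arguments for convex problems apply piece by piece. For proper efficiency we follow Geoffrion [4].

**Theorem 3.4.** Assume (A1) and (A3). Let $M_1,\dots,M_r$ be the nonempty convex pieces of $M$ from Theorem 3.1, and let $\bar x\in M$.

(i) The point $\bar x$ is locally weakly efficient if and only if no $d\in\Gamma^*(\bar x,M)$ satisfies $Df_i(\bar x)d<0$ for all $i$.

(ii) The point $\bar x$ is weakly (properly) efficient if and only if for each $k$ there is a nonzero nonnegative (a positive) vector $\lambda^k\in\mathbb R^p$ with

$$\sum_i\lambda_i^k\big(f_i(x)-f_i(\bar x)\big)\ge0\quad\text{for all }x\in M_k.$$

**Proof.** Put $g=f-f(\bar x)$.

(i) If such a $d$ exists, then $g(\bar x+t^\nu d^\nu)<0$ for large $\nu$.

For the converse, choose $\varepsilon>0$ such that $B(\bar x,\varepsilon)$ meets only pieces with $\bar x\in\operatorname{cl}M_k$. Suppose that $x\in M_k\cap B(\bar x,\varepsilon)$ and $g(x)<0$. By convexity, $d=x-\bar x$ satisfies $Df_i(\bar x)d<0$ for all $i$. Choose $x^\nu\in M_k$ with $\|x^\nu-\bar x\|\le\nu^{-2}$. Then

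$$(1-\nu^{-1})x^\nu+\nu^{-1}x=\bar x+\nu^{-1}d^\nu\in M_k\quad\text{with }d^\nu\to d.$$

Hence $d\in\Gamma^*(\bar x,M)$.

(ii) By separation, finitely many convex functions are nowhere simultaneously negative on $M_k$ if and only if some convex combination of them is nonnegative on $M_k$. This proves the statement on weak efficiency.

Let $\bar x$ be properly efficient with constant $K$. For each $i$, the functions $g_i$ and $g_i+Kg_j$, $j\ne i$, are nowhere simultaneously negative on $M_k$. So $g_i+K\sum_{j\ne i}\theta_{ij}g_j\ge0$ on $M_k$ for some $\theta_{ij}\ge0$. Summation over $i$ gives a positive $\lambda^k$.

Conversely, let all $\lambda^k$ be positive, $x\in M_k$ and $g_i(x)<0$. Then some $j\ne i$ satisfies $-\lambda_i^kg_i(x)\le(p-1)\lambda_j^kg_j(x)$. Since there are finitely many pieces, we can take $K=p\max_{k,i,j}\lambda_j^k/\lambda_i^k$. △

Although there may be exponentially many pieces, there are only polynomially many local Pareto fronts when $n$ and $m$ are fixed.

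**Theorem 3.5.** Assume (A1)–(A3), and let $A=|L|+m+2$. The number of local Pareto fronts is at most

$$\sum_{i=0}^n\binom{(m+1)A^m}{i}.$$

For fixed $n,m$ this is $O(|L|^{nm})$, independently of $p$. For $m\ge2$ and all $n,p$, this order is attained with linear objectives.

**Proof.** Let $x^1,\dots,x^\ell$ be locally weakly efficient with $f(x^1)<\dots<f(x^\ell)$. By (A2), there is $R$ such that $Y(x)\subset\Delta_R$ for all $x$ near these points. There, $M$ coincides with the set (3.1) formed from (1.2).

Let $W$ be the set of words of length $m+1$ containing the letter $N$, which stands for $\{G\ge0\}$. We have $|W|\le(m+1)A^m$. A word $w\notin W$ involves only open sets, so it is realizable exactly when these sets intersect. Hence $D_w(R)$ is the projection of an open set and is open.

Consider the convex set

$$F_j=\bigcap\{D_w(R)\mid w\in W,\ x^j\in D_w(R)\}.$$

Applying (3.1) with a certificate of $x^j$, we see that all points of $F_j$ near $x^j$ belong to $M$. By local weak efficiency and convexity, $F_j$ is therefore disjoint from the convex set $V_j=\{x\mid f(x)<f(x^j)\}$.

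By Helly's theorem, at most $n+1$ sets among $V_j$ and those defining $F_j$ already have an empty intersection. One of them is $V_j$, because the others contain $x^j$. So there is $W_j\subset W$ with $|W_j|\le n$ such that $\bigcap_{w\in W_j}D_w(R)$ contains $x^j$ and misses $V_j$. For $i<j$ we have $x^i\in V_j$, and thus $W_i\ne W_j$. This proves the upper bound.

Now let $m\ge2$. Choose distinct unit vectors $b_1,\dots,b_n\in\mathbb R^m$, each with rationally independent coordinates. Choose $0<\delta<1/2$ such that, for all $j\ne k$,

$$b_k^\top y>b_k^\top y'\quad\text{whenever }y\in B(b_k/2,\delta),\ y'\in B(b_j/2,\delta).\tag{3.2}$$

For a large integer $s$, the grid $\Lambda=[-1,1]^m\cap s^{-1}\mathbb Z^m$ is described by the constraints

$$1\pm y_i\ge0,\qquad(sy_i-r)(sy_i-r-1)\ge0,\quad r=-s,\dots,s-1,\quad i=1,\dots,m.$$

Each function $y\mapsto b_k^\top y$ is injective on $\Lambda$. Let $\eta>0$ be smaller than every gap between two values of any one of these functions. Add the index constraints $x_k-b_k^\top y+\eta\ge0$, $k=1,\dots,n$, and put

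$$G(x,y)=-\sum_k\big(\min\{x_k-b_k^\top y,0\}\big)^2.$$

Then (A1) and (A2) hold, and $|L|=2m(s+1)+n$.

Pick any $y^k\in\Lambda\cap B(b_k/2,\delta)$ and put $\bar x_k=b_k^\top y^k$, $k=1,\dots,n$. This produces $\Omega(s^{nm})$ different points $\bar x$. For $y\in Y(\bar x)$, the choice of $\eta$ gives $\bar x_k-b_k^\top y\ge0$ for all $k$, so $\bar x\in M$.

If $x$ is close to $\bar x$ and $x_j<\bar x_j$ for some $j$, then $y^j\in Y(x)$ by (3.2), while $G(x,y^j)<0$. Hence $x\notin M$. It follows that $\bar x$ is a local minimizer of $c^\top x$ on $M$ for every $c>0$. Choose $c$ so that all these points have different values, and put $f_i(x)=c^\top x$ for all $i$. △

Finally, we show that more than one piece can be needed only if the lower level problem $\min\{G(x,y)\mid y\in Y(x)\}$ degenerates somewhere. Recall that LICQ holds at $y\in Y(x)$ if the gradients $D_yv_l(x,y)$ of the active constraints are linearly independent. The following result is a variant of [12, Theorem 5] in which (1.1) is replaced by a more extensive use of LICQ.

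**Proposition 3.1.** Assume (A1) and (A2), and let LICQ hold at every global minimizer of the lower level problem, for every $x$. Then $M$ is convex.

**Proof.** By (A2), the lower level optimal value function $\varphi$ is lower semicontinuous, and $X=\{x\mid Y(x)\ne\emptyset\}$ is closed. Let $\bar x\in X$, and let $\bar y$ be a lower level minimizer.

By LICQ there is an affine map $y(x)$ with $y(\bar x)=\bar y$ along which the linearizations at $(\bar x,\bar y)$ of all active $v_l$ vanish. Since these functions are convex, $y(x)\in Y(x)$ for $x$ near $\bar x$. Since $G$ is concave, for these $x$ we get

$$\varphi(x)\le\varphi(\bar x)+D_xG(\bar x,\bar y)(x-\bar x)+D_yG(\bar x,\bar y)(y(x)-\bar y).$$

Thus $X$ is also open. If $X=\emptyset$, then $M=\mathbb R^n$. Otherwise $X=\mathbb R^n$, and $\varphi$ is continuous and has a touching local affine majorant at every point.

Suppose that $\varphi$ falls below one of its chords. At the first point of the segment where the difference attains its minimum, the local affine majorant of the difference must be constant. Then the difference is locally constant, which contradicts the choice of the point. So $\varphi$ is concave, and $M=\{\varphi\ge0\}$ is convex. △

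## 4. CONCLUSIONS

Without the inclusion (1.1), concavity of $G$ and convexity of the $v_l$ still make the feasible set of VGSIP a finite union of convex sets. For fixed $m$ and $n\ge4$ we determined the logarithm of the worst-case number of pieces up to a constant factor, and asymptotically exactly for $m=1$. The decomposition led to characterizations of efficient points of several types for convex objectives. Under (A1)–(A3) and for fixed $n$ and $m\ge2$, it also gave the exact order of the worst-case number of local Pareto fronts. We have not determined the leading constant in Theorem 3.2 for $m\ge2$, nor whether exponentially many pieces can be necessary for $n=2$ or $n=3$.
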